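# A Short Proof of the Convergence and Stability Theorem for Relaxed Cocoercive Variational Inclusions with $(A,\eta)$-Accretive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the existence, convergence and stability theorem of Lan, Cho and Verma for variational inclusions with $(A,\eta)$-accretive mappings in $q$-uniformly smooth Banach spaces. We keep their parameter inequality, step sizes and mixed errors, and we take their accretivity, Lipschitz and cocoercivity hypotheses in the form used in their proof. Convergence and both directions of stability follow from one elementary equivalence, without Liu's lemma on recursive inequalities. The printed stability assertion names the wrong limit point. We prove it with the correct limit and show by an example that the change is necessary.

**Keywords**—$(A,\eta)$-accretive mapping, Resolvent operator, Relaxed cocoercive variational inclusion, Mixed errors, Convergence and stability.

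## 1. INTRODUCTION

In 2006, Lan, Cho and Verma [1] introduced $(A,\eta)$-accretive mappings in order to treat several classes of monotone and accretive operators together. Their main result, [1, Theorem 4.1], concerns a variational inclusion with Lipschitz and relaxed cocoercive data in a $q$-uniformly smooth Banach space. Under an inequality between the constants, it asserts that there is a unique solution and that an iteration with mixed errors approximates it. It also asserts stability when the step sizes are bounded away from zero. The proof obtains the solution from a contraction and then makes three estimates, one for convergence and one for each direction of stability. Two of these end by quoting a lemma of Liu [2], which has also been used for the Mann iteration of a general contraction [3]. Later, Agarwal, Soori and O'Regan [4] shortened several convergence proofs for relaxed cocoercive variational inequalities by means of expansivity. Le, Mazgouri and Théra [5] recently studied a related iteration without errors in Hilbert spaces, assuming that a solution exists. These results do not cover [1, Theorem 4.1], and we know of no earlier simplification of its proof.

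In this paper we replace the three estimates and Liu's lemma by one equivalence, Lemma 4.1. For step sizes in $[0,1]$ with divergent sum, it says that a sequence tends to the fixed point of a contraction exactly when its error in the Mann recursion is the step size times a null sequence, plus the increment of a second null sequence. One implication is an identity. In the other, subtracting the second sequence from the iterates removes the summable errors before any norm is taken, and only a product remains to be estimated. We also prove the two Lipschitz bounds that produce the contraction, by the calculations of [1]. The only outside theorem used is Banach's contraction principle.

The ideas have earlier sources. Applying the resolvent first and the forward step second is the device of Goebel's coincidence theorem [6] and of the Wiener–Hopf formulation of variational inequalities [7]; compare the transformed resolvents in [5]. Our error condition is a form of the decomposition condition of stochastic approximation, whose necessity and sufficiency were studied in Hilbert spaces by Wang, Chong and Kulkarni [8]. For unit steps, Lemma 4.1 reduces to Ostrowski's stability theorem [9]. Our contribution is to use this condition, with a short direct argument, to obtain the convergence and stability assertions of [1] together.

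Two points in the printed theorem need attention. Cocoercivity must refer to the compositions with the inner mappings $S$ and $V$, as it does in the calculation [1, (4.8)]. Also, the limit in the stability assertion must be the point called $z^*$ in [1], rather than the solution $x^*$. Remark 4.1 shows that the theorem is false without either adjustment.

## 2. PRELIMINARIES

Throughout, $q>1$ and $X$ is a real $q$-uniformly smooth Banach space. For $x\in X$, we write $J_q(x)$ for the unique functional in $X^*$ with $\langle x,J_q(x)\rangle=\|x\|^q$ and $\|J_q(x)\|=\|x\|^{q-1}$. As in [1], $c_q>0$ denotes a constant for which

$$\|x+y\|^q\le \|x\|^q+q\langle y,J_q(x)\rangle+c_q\|y\|^q,\qquad \forall x,y\in X. \tag{2.1}$$

Such a constant exists by a theorem of Xu [10]. Since $c_q$ occurs in the hypothesis of the main theorem, (2.1) enters below only as the definition of that constant.

**DEFINITION 2.1.** *Let $T,A:X\to X$, $\eta:X\times X\to X$ and $M:X\to 2^X$. The following constants are positive, and each inequality is required for all $x,y\in X$.*

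(i) *$T$ is $\sigma$-Lipschitz continuous if $\|T(x)-T(y)\|\le\sigma\|x-y\|$.*

(ii) *$\eta$ is $\tau$-Lipschitz continuous if $\|\eta(x,y)\|\le\tau\|x-y\|$.*

(iii) *$A$ is $r$-strongly $\eta$-accretive if*
$$\langle A(x)-A(y),J_q(\eta(x,y))\rangle\ge r\|x-y\|^q.$$

(iv) *$M$ is $m$-relaxed $\eta$-accretive if*
$$\langle u-v,J_q(\eta(x,y))\rangle\ge -m\|x-y\|^q,\qquad \forall u\in M(x),\ v\in M(y).$$

(v) *$T$ is $(s,\iota)$-relaxed cocoercive with respect to $A$ if*
$$\langle T(x)-T(y),J_q(A(x)-A(y))\rangle\ge -s\|T(x)-T(y)\|^q+\iota\|x-y\|^q.$$

## 3. RESOLVENT OPERATORS OF $(A,\eta)$-ACCRETIVE MAPPINGS

This section recalls the class of mappings introduced in [1] and proves the one property that we need.

**DEFINITION 3.1.** *A mapping $M:X\to2^X$ is $(A,\eta)$-accretive, with constant $m$, if it is $m$-relaxed $\eta$-accretive and $A+\mu M$ is onto $X$ for each $\mu>0$.*

**THEOREM 3.1.** *Suppose that $\eta$ is $\tau$-Lipschitz continuous, $A$ is $r$-strongly $\eta$-accretive, and $M$ is $(A,\eta)$-accretive with constant $m$. Let $0<\mu<r/m$ and $\kappa=\tau^{1-q}(r-\mu m)$. Then the resolvent $(A+\mu M)^{-1}$ is defined on all of $X$, single-valued and $\kappa^{-1}$-Lipschitz continuous.*

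PROOF. Let $z\in A(x)+\mu M(x)$ and $w\in A(y)+\mu M(y)$. Adding $\mu$ times inequality (iv) of Definition 2.1 to inequality (iii) gives

$$(r-\mu m)\|x-y\|^q\le\langle z-w,J_q(\eta(x,y))\rangle\le\tau^{q-1}\|z-w\|\,\|x-y\|^{q-1}.$$

Hence $\kappa\|x-y\|\le\|z-w\|$. This is the Lipschitz bound, and the case $z=w$ is single-valuedness. The domain is $X$ because $A+\mu M$ is onto. ∎

REMARK 3.1. This is the calculation of [1, Theorem 3.3]. Made on the graph of $A+\mu M$, it needs no preliminary proof of single-valuedness.

## 4. RELAXED COCOERCIVE VARIATIONAL INCLUSIONS

Given $S,V:X\to X$, $F:X\times X\to X$, $M:X\to2^X$, $a\in X$ and $\lambda>0$, we seek $x\in X$ with

$$a\in F(S(x),V(x))+\lambda M(x). \tag{4.1}$$

Fix step sizes $\alpha_n\in[0,1]$ with $\sum_{n=0}^\infty\alpha_n=\infty$. We first determine which errors are compatible with convergence.

**DEFINITION 4.1.** *A sequence in $X$ is negligible if it has the form*

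$$\alpha_nb_n+v_{n+1}-v_n,\qquad\text{where } b_n\to0 \text{ and } v_n\to0 \text{ in } X.$$

**LEMMA 4.1.** *Let $Q:X\to X$ be $\theta$-Lipschitz continuous with $\theta<1$, and let $Q(z^*)=z^*$. A sequence $\{w_n\}$ in $X$ converges to $z^*$ if and only if its defect*

$$D_n(w)=w_{n+1}-(1-\alpha_n)w_n-\alpha_nQ(w_n)$$

*is negligible.*

PROOF. If $w_n\to z^*$, take $b_n=w_n-Q(w_n)$ and $v_n=w_n-z^*$.

Conversely, let $D_n(w)=\alpha_nb_n+v_{n+1}-v_n$ with $b_n,v_n\to0$, and put $y_n=w_n-v_n-z^*$. Then

$$y_{n+1}=(1-\alpha_n)y_n+\alpha_n\big[Q(w_n)-z^*+b_n-v_n\big].$$

Since $\|Q(w_n)-z^*\|\le\theta\|y_n+v_n\|$, the bracket has norm at most $\theta\|y_n\|+\|b_n\|+2\|v_n\|$. Given $\gamma>0$, choose $N$ so that $\|b_n\|+2\|v_n\|\le(1-\theta)\gamma$ for $n\ge N$. For these $n$,

$$\|y_{n+1}\|-\gamma\le\big(1-(1-\theta)\alpha_n\big)\big(\|y_n\|-\gamma\big)\le\big(\|y_N\|-\gamma\big)\prod_{k=N}^n\big(1-(1-\theta)\alpha_k\big),$$

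where the second inequality follows by iteration, all factors in the product being positive. The product tends to $0$ because $\sum\alpha_k=\infty$. Thus $\limsup\|y_n\|\le\gamma$ for every $\gamma>0$, and $w_n=y_n+v_n+z^*\to z^*$. ∎

For $0<\rho<r/(\lambda m)$, and with $A$, $\eta$, $M$ as in Theorem 3.1, write

$$R=(A+\rho\lambda M)^{-1},\qquad G(x)=A(x)-\rho\big(F(S(x),V(x))-a\big).$$

In this notation, the algorithm of [1] is as follows.

**ALGORITHM 4.1.** *Starting from any $z_0\in X$, set*

$$x_n=R(z_n),\qquad z_{n+1}=(1-\alpha_n)z_n+\alpha_nG(x_n)+g_n, \tag{4.2}$$

*where the mixed errors $g_n=\alpha_n(e_n'+e_n'')+f_n$ satisfy*

$$e_n'\to0,\qquad\sum_{n=0}^\infty\|e_n''\|<\infty,\qquad\sum_{n=0}^\infty\|f_n\|<\infty.$$

*For an arbitrary sequence $\{u_n\}$ in $X$, set*

$$t_n=R(u_n),\qquad\varepsilon_n=\|u_{n+1}-(1-\alpha_n)u_n-\alpha_nG(t_n)-g_n\|. \tag{4.3}$$

**THEOREM 4.1.** *Let $X$ be $q$-uniformly smooth, with $c_q$ as in (2.1), and assume the following.*

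(a) *$\eta$ is $\tau$-Lipschitz continuous, $A$ is $r$-strongly $\eta$-accretive, and $M$ is $(A,\eta)$-accretive with constant $m$.*

(b) *$A$, $S$ and $V$ are Lipschitz continuous with constants $\sigma$, $\xi$ and $\zeta$. The mapping $F$ is Lipschitz continuous with constant $\delta$ in its first argument and $\epsilon$ in its second.*

(c) *For each $w\in X$, the mapping $x\mapsto F(S(x),V(w))$ is $(s,\iota)$-relaxed cocoercive and $x\mapsto F(S(w),V(x))$ is $(d,\varrho)$-relaxed cocoercive, both with respect to $A$.*

(d) *The number $\rho>0$ satisfies $\rho\lambda m<r$ and*

$$\begin{aligned}K&:=\sigma^q-q\rho(\iota+\varrho)+q\rho(s\delta^q\xi^q+d\epsilon^q\zeta^q)+2^qc_q\rho^q(\delta^q\xi^q+\epsilon^q\zeta^q)\\&<\tau^{q(1-q)}(r-\rho\lambda m)^q.\end{aligned} \tag{4.4}$$

*Then:*

(1) *exactly one point $x^*\in X$ solves (4.1);*

(2) *in Algorithm 4.1, $x_n\to x^*$ and $z_n\to z^*:=G(x^*)$ in norm;*

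(3) *if also $\inf_n\alpha_n>0$, then $u_n\to z^*$ if and only if $\varepsilon_n\to0$, and in that case $t_n\to x^*$.*

PROOF. Put $\kappa=\tau^{1-q}(r-\rho\lambda m)$. By (4.4), there is $\theta\in(0,1)$ with $K\le(\theta\kappa)^q$. For $x,y\in X$, write $G(x)-G(y)=h-\rho(p+p')$, where $h=A(x)-A(y)$ and

$$p=F(S(x),V(x))-F(S(y),V(x)),\qquad p'=F(S(y),V(x))-F(S(y),V(y)).$$

We apply (2.1), then (c) together with $\|p+p'\|\le2\max\{\|p\|,\|p'\|\}$, and finally (b):

$$\begin{aligned}\|G(x)-G(y)\|^q&\le\|h\|^q-q\rho\langle p+p',J_q(h)\rangle+c_q\rho^q\|p+p'\|^q\\&\le\|h\|^q-q\rho(\iota+\varrho)\|x-y\|^q+q\rho\big(s\|p\|^q+d\|p'\|^q\big)+2^qc_q\rho^q\big(\|p\|^q+\|p'\|^q\big)\\&\le K\|x-y\|^q.\end{aligned}$$

So $G$ is $\theta\kappa$-Lipschitz continuous. By Theorem 3.1, $Q=G\circ R$ is a contraction with constant $\theta$. Let $z^*$ be its unique fixed point and put $x^*=R(z^*)$, so that $G(x^*)=z^*$.

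(1) Inclusion (4.1) is equivalent to $G(x)\in A(x)+\rho\lambda M(x)$, that is, to $x=R(G(x))$. This holds for $x^*$. If it holds for $x$, then $G(x)$ is fixed by $Q$, so $x=R(z^*)=x^*$.

(2) By (4.2), $D_n(z)=g_n$. This sequence is negligible: take

$$b_n=e_n',\qquad v_n=-\sum_{k\ge n}(\alpha_ke_k''+f_k).$$

Lemma 4.1 gives $z_n\to z^*$, and hence $x_n=R(z_n)\to x^*$.

(3) Every negligible sequence tends to $0$; in particular, $g_n\to0$. When $\inf_n\alpha_n>0$, every sequence tending to $0$ is negligible: divide it by $\alpha_n$ to obtain $b_n$, and take $v_n=0$. Since $\varepsilon_n=\|D_n(u)-g_n\|$, Lemma 4.1 now reads

$$u_n\to z^*\iff D_n(u)\to0\iff\varepsilon_n\to0.$$

In that case $t_n=R(u_n)\to x^*$. ∎

REMARK 4.1. The following example shows that the two adjustments mentioned in the introduction are necessary. Take $X=\mathbb R$, $q=2$, $c_2=1$, $a=0$, and

$$\eta(x,y)=x-y,\quad A(x)=x+1,\quad S(x)=V(x)=x,\quad F(x,y)=x+y,\quad M=\partial|\cdot|.$$

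Conditions (a)–(d) hold with

$$r=\sigma=\tau=\xi=\zeta=\delta=\epsilon=m=\lambda=1,\qquad s=d=\rho=\tfrac14,\qquad\iota=\varrho=\tfrac54,$$

since (4.4) becomes $\frac12<\frac9{16}$. Here $G(x)=1+x/2$, $x^*=0$ and $z^*=1$. Also $R(0)=-\frac34$, and $R$ vanishes on $[\frac34,\frac54]$. Let $\alpha_n=1$ and let all errors be zero.

(i) The assertion printed in [1] is that $u_n\to x^*$ if and only if $\varepsilon_n\to0$. Both implications fail here: $u_n\equiv0=x^*$ gives $\varepsilon_n\equiv\frac58$, while $u_n\equiv1$ gives $\varepsilon_n\equiv0$. In general, conclusion (3) shows that the printed assertion holds for all sequences $\{u_n\}$ exactly when $x^*=z^*$. The two points are confused in [1, (4.13)], which has $x^*$ on the left and $z^*$ on the right. Conclusion (3) gives the stability of the iteration $\{z_n\}$ in the sense of [1, Definition 4.1].

(ii) The equivalence cannot be stated with $t_n\to x^*$ either. Indeed, $u_n\equiv\frac54$ gives $t_n\equiv x^*$ and $\varepsilon_n\equiv\frac14$.

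(iii) Suppose that cocoercivity were imposed on $F(\cdot,w)$ and $F(w,\cdot)$ instead of the compositions in (c). Then the same constants would serve for $S=V=0$ and $a=2$. But (4.1) would become $2\in\partial|\cdot|(x)$, which has no solution.

REMARK 4.2. The proof uses the summability assumptions of Algorithm 4.1 only to ensure that $\sum(\alpha_ne_n''+f_n)$ converges in $X$. Theorem 4.1 therefore remains valid when this series converges only conditionally. More generally, under (a)–(d) and with the step sizes fixed above, Lemma 4.1 shows that (4.2) with arbitrary errors $g_n$ yields $z_n\to z^*$ if and only if $\{g_n\}$ is negligible.
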